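# How Often Must a Large Network Be Observed? A Sampling Theorem for Smooth Mean-Field Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker tracks the empirical distribution of $n$ exchangeable finite-state nodes. At each step it either pays to collect this distribution or estimates it from older data. We characterize the optimal cost for large $n$, at the scale of one collection per $\log n$ steps, when the transition probabilities are smooth and strictly positive. No stability, contraction or hyperbolicity is assumed.

For a fixed price, the optimal cost is that of one credible collection for each successive time interval over which the Jacobians of the mean-field map, multiplied along the realized data, amplify by a factor $\sqrt n$. The upper and lower bounds hold for every horizon $H$. They differ by an arbitrarily small change in the exponent of $n$ and an arbitrarily small multiple of $H/\log n$. The lower bound applies even to a scheduler that sees the data. The upper bound is attained by one that does not, using $O(\log^2 n)$ simulated transitions per collection.

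Suppose in addition that the initial data are drawn from a density and almost surely have finite Lyapunov exponents, the largest being a constant $\lambda>0$. Let $\ell$ be the price, $q$ the probability that collected data are credible, and $\gamma$ the discount factor. If $(1-\gamma)\log n$ has a finite positive limit, the optimal discounted cost is asymptotic to $(\ell/q)/(n^{(1-\gamma)/(2\lambda)}-1)$.

## I. Introduction

Collecting the state of a large network is expensive, and estimating it from old data is inaccurate. Arabneydi and Aghdam [1] formulated this trade-off as a partially observable Markov decision process in which the data are the empirical distribution of the nodes. They reduced it to a Bellman equation in the last credible data and their age. With $d+1$ states per node, the data take on the order of $n^d$ values.

They also asked how the trade-off behaves as $n$ grows, and introduced a *certainty threshold*. If the discount factor $\gamma$ and the Lipschitz constant $K_p$ of the mean-field map satisfy $\gamma K_p<1$, then estimation alone costs $O(n^{-1/2})$. In a related control problem, Motte and Pham [2] obtain slower polynomial rates without such a condition. Both results keep $\gamma$ fixed, so the effective horizon is bounded and the law of large numbers eventually wins. They do not say how often a network must be observed when it runs long enough to amplify its own fluctuations.

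Several other lines of work bear on this question. In remote estimation, a scheduler that sees a scalar diffusion can beat periodic sampling by a constant factor [3], and Kalman-like estimators are optimal for certain linear sources with symmetry [4], [5]. For nonlinear systems, data-rate theorems relate entropy to the number of *bits* needed for estimation [6], [7]. In [1], however, the cost is per *collection*.

In the study of chaos, it is a familiar rule that an error of size $\sigma$ becomes macroscopic after about $\lambda^{-1}\log(1/\sigma)$ steps, where $\lambda$ is the largest Lyapunov exponent [8]. The scale $\sigma=n^{-1/2}$ was identified numerically for globally coupled systems in [9]. The rule is a theorem near a hyperbolic equilibrium [10]. Ahmad and Tanzi [11] recently gave a rigorous treatment of mean-field Lyapunov exponents, letting $n\to\infty$ before the horizon grows. We are not aware of a theorem that identifies the optimal number of collections for general nonlinear dynamics.

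Linearization does not give such a theorem. If perturbations are amplified by at most $K$, the first-order error is about $K/\sqrt n$, while the elementary bound on the second-order error is about $K^3/n$. The second bound exceeds the first when $K>n^{1/4}$, well before the relevant value $K=\sqrt n$. In the other direction, a large Jacobian does not by itself rule out a good estimator, because a nonlinear map can fold a long curve into a small ball.

We resolve the first difficulty with the Carbery–Wright inequality [12] and the second with the reparametrization method of Yomdin and Gromov [13], [14]. Yomdin's theory was applied to small-noise limits by Cowieson and Young [15]. Our algorithm is an ensemble forecast in the sense of Leith [16].

Section II sets up the problem, and Section III relates estimation errors to amplification. Section IV contains the sampling theorem, which Section V evaluates in closed form for regular dynamics. Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

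### A. Notation

We write $|\cdot|$ for the Euclidean norm or the size of a finite set, and $\|\cdot\|$ for operator norms. We set $\sigma=n^{-1/2}$, $u^+=\max(u,0)$ and $\log^+u=(\log u)^+$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

The letters $c$ and $C$ denote positive constants that may change from line to line, and all estimates are for sufficiently large $n$. The constants and the threshold on $n$ may depend on the model, the price sequence and parameters declared fixed. They never depend on the initial state or the strategy.

### B. Main contributions

All results assume smooth, strictly positive transition probabilities (Assumption 1) and a price in the range of Assumption 2, which includes every fixed price.

1. We bound the optimal cost from both sides by a pathwise statistic of the uncontrolled network, the *amplification count*. The bounds match up to an arbitrarily small shift of exponent and an arbitrarily small multiple of $H/\log n$ (Theorem 1).
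2. To the same accuracy, a separation principle holds. The mean-field forecast from the last credible data is an optimal estimator, and showing the data to the scheduler brings no gain.
3. The upper bound is attained with $O(\log^2n)$ simulated transitions per credible collection, without enumerating the values of the data (Algorithm 1).
4. If the initial data are drawn from a density and almost surely have finite Lyapunov exponents, we obtain the exact limit of the optimal cost for effective horizons of order $\log n$ (Theorem 2).

## II. Problem Formulation

There are $n$ nodes with states in $\mathcal S=\{0,\dots,d\}$, where $d\ge1$ is fixed. Let $e_0=0$, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and let $\Delta$ be the convex hull of these points. We identify a distribution $m$ on $\mathcal S$ with the point $\sum_s m(s)e_s\in\Delta$.

If $s_t^i$ is the state of node $i$ at time $t\ge 0$, the *data* are
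$$m_t=\frac1n\sum_{i=1}^n e_{s^i_t}\in\mathcal M(n):=\Delta\cap n^{-1}\mathbb Z^d .$$
Given the past, the nodes move independently, from $s$ to $s'$ with probability $T(s',s,m_t)$. Hence $(m_t)$ is a Markov chain. We write $\mathbb P_x$ for its law when $m_0=x$.

**Assumption 1.** Each function $T(s',s,\cdot)$ is strictly positive on $\Delta$ and extends to a $C^\infty$ function on $\mathbb R^d$.

The *mean-field map* is
$$F(m)=\sum_{s,s'}m(s)\,T(s',s,m)\,e_{s'},$$
so that $\mathbb E[m_{t+1}\mid m_t]=F(m_t)$. Every smooth map of $\Delta$ into its interior arises in this way, by taking $T(\cdot,s,m)=F(m)$.

### A. Information structures

At each time $t\ge1$, a scheduler chooses whether to request the data ($a_t=1$) or not ($a_t=0$). Let $\eta_1,\eta_2,\dots$ be i.i.d. Bernoulli variables with fixed mean $q\in(0,1]$, independent of the network. A *credible collection* occurs when $a_t\eta_t=1$, and then the observation is $o_t=m_t$. Otherwise $o_t$ is blank. Initially $o_0=m_0$. This is the observation model of [1], with each request indexed by the time at which it is answered.

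The estimate $\hat m_t\in\mathbb R^d$ is any function of $(o_{0:t},a_{1:t})$. A *strategy* $g$ consists of a scheduler and an estimator, which may share an independent random seed. We consider two classes.

- In a *blind* strategy, $a_t$ is a function of $(o_{0:t-1},a_{1:t-1})$, as in [1].
- In an *informed* strategy, $a_t$ may also depend on $m_{0:t}$. This is the event-triggered setting of [3]–[5], in which silence and timing carry information.

Every blind strategy is also informed.

### B. Problem statement

Let $\ell>0$ be the price of a request. The finite-horizon and discounted costs are
$$J_H(g)=\mathbb E\sum_{t=1}^H\big(|m_t-\hat m_t|+\ell a_t\big),\qquad J_\gamma(g)=\mathbb E\sum_{t=1}^\infty\gamma^{t-1}\big(|m_t-\hat m_t|+\ell a_t\big).$$
They are related by
$$J_\gamma(g)=(1-\gamma)\sum_{H\ge1}\gamma^{H-1}J_H(g).\tag{1}$$
The average cost is $\bar J(g)=\limsup_{H\to\infty}J_H(g)/H$. A star denotes the infimum over either class of strategies. Every statement about a starred cost holds for both classes.

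The price may depend on $n$.

**Assumption 2.** For some $\beta\in(0,\frac12]$, we have $\ell\sqrt n=n^{\beta+o(1)}$ and $\ell=o(\log n)$. If $q<1$, then $\beta=\frac12$.

A fixed price satisfies this assumption with $\beta=\frac12$.

**Problem 1.** Determine the optimal cost for large $n$.

**Problem 2.** Find a near-optimal blind strategy that does not enumerate $\mathcal M(n)$.

## III. Dynamics of Data

Assumption 1 is in force from now on. Extend $F$ to a smooth, compactly supported map of $\mathbb R^d$, and fix $L\ge2$ bounding $\|DF\|$ and $\|D^2F\|$.

Let $\Sigma(m)=\sum_sm(s)\Sigma_s(m)$, where $\Sigma_s(m)$ is the covariance of $e_{s'}$ for $s'\sim T(\cdot,s,m)$. Extend $\Sigma$ to $\mathbb R^d$ by composing it with the projection onto $\Delta$. Then $\Sigma$ is Lipschitz and $cI\preceq\Sigma\preceq CI$. The *Gaussian chain* is
$$X_{t+1}=F(X_t)+\sigma Z_{t+1},\qquad Z_{t+1}\sim\mathcal N(0,\Sigma(X_t))\ \text{ given the past}.\tag{2}$$

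**Lemma 1.** *If $|X_0-m_0|\le\sqrt d/n$, the two chains can be coupled so that $|X_u-m_u|\le\sqrt d/n$ for all $u\le t$, except with probability at most $tn^{-1/3}$.*

*Proof.* See Appendix A. ∎

For a sequence $\mathbf x=(x_0,x_1,\dots)$, define
$$A_{s,t}(\mathbf x)=DF(x_{t-1})\cdots DF(x_s),\qquad M_t(\mathbf x)=\max_{0\le s\le u\le t}\|A_{s,u}(\mathbf x)\|,$$
with $A_{t,t}=I$. When the argument is omitted, the sequence is $(m_t)$.

**Lemma 2.** *If $|x_u-x'_u|\le\zeta$ for $u\le t$ and $Lt\zeta M_t(\mathbf x)\le\frac12$, then $M_t(\mathbf x')\le2M_t(\mathbf x)$.*

*Proof.* The identity
$$A_{s,u}(\mathbf x')-A_{s,u}(\mathbf x)=\sum_{j=s}^{u-1}A_{j+1,u}(\mathbf x')\big(DF(x_j')-DF(x_j)\big)A_{s,j}(\mathbf x)$$
gives $M_t(\mathbf x')\le M_t(\mathbf x)+Lt\zeta M_t(\mathbf x)M_t(\mathbf x')$. ∎

In particular, let $t=O(\log n)$ and $K\le n^{3/4}$, and suppose the coupling of Lemma 1 succeeds. If $M_t\ge2K$ for one of the two chains, then $M_t\ge K$ for the other.

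**Definition 1 (Amplification count).** For $K>1$, let $N_H(K)$ be the largest $k$ for which there are times
$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le H$$
with $\|A_{s_i,t_i}\|\ge K$ for every $i$.

This random variable does not depend on the strategy. Each of the intervals has length at least $\log K/\log L$, so
$$N_H(K)\le H\log L/\log K.\tag{3}$$

In the next two propositions, $w>0$ is fixed and $W=\lceil w\log n\rceil$. The first shows that no predetermined sequence of estimates stays accurate through a large amplification.

**Proposition 1.** *Let Assumption 2 hold, and fix $\varepsilon\in(0,\frac14]$. For all $x\in\mathcal M(n)$, $t\le W$ and $y_1,\dots,y_t\in\mathbb R^d$,*
$$\mathbb P_x\Big(\sum_{u=1}^t|m_u-y_u|\le\frac\ell q\ \text{ and }\ M_t\ge n^{\beta+\varepsilon}\Big)\le n^{-c}.$$

*Proof.* See Appendix B. ∎

The second shows that the mean-field forecast is reliable up to a deterministic time, and that by this time nearly every trajectory has undergone a large amplification.

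**Proposition 2.** *Fix $0<\zeta<\kappa<\frac12$, and put $\rho=n^{\kappa-1/2}$. For each $x\in\mathcal M(n)$ there is a deterministic $\theta\in\{1,\dots,W\}\cup\{\infty\}$ with the following properties under $\mathbb P_x$.*

*(i) Except with negligible probability, $|m_u-F^u(x)|\le\rho$ for all $u\le W$ with $u<\theta$, and $|m_\theta-F^\theta(x)|\le2L\rho$ if $\theta\le W$.*

*(ii) If $\theta\le W$, then with probability at least $1-n^{-c}$,*
$$|m_\theta-F^\theta(x)|\ge\rho n^{-\zeta}\qquad\text{and}\qquad M_\theta\ge n^{\kappa-\zeta}.$$

*Proof.* See Appendix C. ∎

## IV. Near-Optimal Strategies for Problems 1 and 2

### A. The sampling theorem

Fix $0<\varepsilon<\min(\beta,\frac14)$, and set
$$W=\lceil(2/\varepsilon)\log n\rceil,\qquad\rho=n^{\beta-1/2-\varepsilon/2}.$$

> **Algorithm 1 (the blind strategy $g_\varepsilon$).** At time $s=0$, and at each time $s$ of a credible collection, put $x=m_s$ and do the following.
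>
> 1. Simulate $\lceil\log n\rceil$ independent copies of the data chain from $x$ for $W$ steps.
> 2. Let $\tau$ be the first step $u\ge1$ at which some copy is farther than $\rho$ from $F^u(x)$. If there is none, let $\tau=W$.
> 3. Request the data at times $s+\tau,s+\tau+1,\dots$ until a credible collection occurs.
> 4. Until that collection, use the estimate $\hat m_{s+u}=F^u(x)$, $u\ge0$.

Each run simulates $O(\log^2n)$ transitions, and each transition consists of $d+1$ multinomial draws.

**Theorem 1 (Sampling theorem).** *Let Assumptions 1 and 2 hold, and fix $0<\varepsilon<\min(\beta,\frac14)$. There is $n_0$ such that the following holds for all $n\ge n_0$, all horizons $H\ge1$ and all initial data.*

*(a) Every informed strategy $g$ satisfies*
$$\frac q\ell\,J_H(g)\ \ge\ \mathbb E\,N_H(n^{\beta+\varepsilon})-\frac{\varepsilon H}{\log n}.$$

*(b) The blind strategy $g_\varepsilon$ satisfies*
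$$\frac q\ell\,J_H(g_\varepsilon)\ \le\ \mathbb E\,N_H(n^{\beta-\varepsilon})+\frac{\varepsilon H}{\log n}.$$

*Proof.* See Appendix D. ∎

A credible collection costs $\ell/q$ on average. The theorem therefore charges one credible collection for each amplification by about $\ell\sqrt n$. The count is defined in hindsight along the realized data, yet it is matched by a causal scheduler that sees only the collected data.

Since $g_\varepsilon$ does not depend on $H$, identity (1) carries both bounds over to the discounted cost.

**Corollary 1 (Separation principle).** *Let Assumptions 1 and 2 hold. For any sequence of horizons and initial laws, put*
$$\Phi_n(b)=\frac{\log n}{H}\,\mathbb E\,N_H(n^b).$$
*Suppose that $\Phi_n\to\Phi$ pointwise near $\beta$ and that $\Phi$ is continuous at $\beta$. Then, for blind and informed strategies alike,*
$$\frac{q\log n}{\ell H}\,J_H^*\to\Phi(\beta).$$
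*The strategies $g_\varepsilon$ attain this limit as $n\to\infty$ and then $\varepsilon\to0$.*

*Proof.* By Theorem 1, all limit points lie between $\Phi(\beta+\varepsilon)-\varepsilon$ and $\Phi(\beta-\varepsilon)+\varepsilon$. ∎

**Remark 1.** The functions $\Phi_n$ are nonincreasing, and (3) bounds them locally uniformly on $(0,\infty)$. By Helly's theorem they converge along a subsequence, and the limit has at most countably many discontinuities.

**Remark 2.** Never collecting costs at most $2H$. When the count is of order $H/\log n$, part (a) must therefore fail for $\ell/\log n\to\infty$. In such networks, collection remains worthwhile up to prices of order $\log n$, far above the scale $n^{-1/2}$ of the certainty threshold in [1].

### B. Long-run average cost

The data chain is irreducible, so it has a unique stationary law $\mu_n$. By the subadditive ergodic theorem, $t^{-1}\log\|A_{0,t}\|$ converges almost surely to a constant $\lambda_n\in[-\infty,\infty)$. Any weak limit $\mu$ of the laws $\mu_n$ is $F$-invariant, so $\lambda(x)=\lim_t t^{-1}\log\|DF^t(x)\|$ exists for $\mu$-almost every $x$.

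**Corollary 2.** *Let Assumptions 1 and 2 hold. Along any subsequence on which $\mu_n\to\mu$,*
$$\liminf_n\lambda_n^+\le\liminf_n\frac{q\beta\log n}{\ell}\,\bar J^*\le\limsup_n\frac{q\beta\log n}{\ell}\,\bar J^*\le\int\lambda^+\,d\mu .$$

*Proof.* Cut the time axis whenever the product of Jacobians since the previous cut first reaches norm $K$. Each piece has norm at most $KL$, so
$$\log^+\|A_{0,H}\|\le(N_H(K)+1)\log(KL).$$
Together with Theorem 1(a), this gives the lower bound.

For the upper bound, fix $k$. Split an interval into blocks of length $k$ and average over the $k$ possible offsets. This gives
$$\log\|A_{s,t}\|\le2k\log L+\frac1k\sum_{u=s}^{t-1}\log^+\|A_{u,u+k}\|.$$
Sum over the intervals in Definition 1 and apply the ergodic theorem. For $K>L^{2k}$,
$$\limsup_{H\to\infty}\frac{\mathbb E N_H(K)}H\le\frac{k^{-1}\,\mathbb E_{\mu_n}\log^+\|A_{0,k}\|}{\log K-2k\log L}.$$
As $n\to\infty$, the numerator tends to $k^{-1}\int\log^+\|DF^k\|\,d\mu$. This tends to $\int\lambda^+d\mu$ as $k\to\infty$. Now apply Theorem 1(b) and let $\varepsilon\to0$. ∎

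## V. Regular Dynamics: A Special Case

The amplification count can be evaluated when the mean-field map has Lyapunov exponents.

**Definition 2.** A point $p\in\Delta$ is *regular* if $\big(DF^t(p)^\top DF^t(p)\big)^{1/(2t)}$ converges to a positive definite matrix $\Lambda(p)$. Its largest Lyapunov exponent is $\lambda(p)=\log\|\Lambda(p)\|$.

**Assumption 3.** The initial data are $m_0=\lfloor np\rfloor/n$, rounded coordinatewise. Here $p$ is a random point of $\Delta$ that has a fixed density and is almost surely regular.

For $d=1$, regularity means that $t^{-1}\log|(F^t)'(p)|$ has a finite limit. In any dimension, Oseledets' theorem [17] gives regularity almost everywhere for every invariant probability under which $\log|\det DF|$ is integrable. Zero exponents are allowed, and no mixing or stochastic stability is required. Regularity can fail on sets of positive volume [18], in which case Theorem 1 still applies.

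**Theorem 2.** *Let Assumptions 1–3 hold, and write $\lambda=\lambda(p)$.*

*(a) If $H/\log n\to h\in(0,\infty)$, and $h\lambda/\beta$ is almost surely not a positive integer, then*
$$\frac q\ell\,J_H^*\ \longrightarrow\ \mathbb E\Big\lfloor\frac{h\lambda^+}{\beta}\Big\rfloor .$$

*(b) If $(1-\gamma)\log n\to\chi\in(0,\infty)$, then*
$$\frac q\ell\,J_\gamma^*\ \longrightarrow\ \mathbb E\Big[\frac{1}{e^{\chi\beta/\lambda}-1};\ \lambda>0\Big].$$

*In both cases, the strategies $g_\varepsilon$ attain the limit as $n\to\infty$ and then $\varepsilon\to0$.*

*Proof.* See Appendix E. ∎

For a fixed price and a constant exponent $\lambda>0$, part (b) reads
$$J^*_\gamma\sim\frac{\ell}{q}\cdot\frac1{n^{(1-\gamma)/(2\lambda)}-1}.\tag{4}$$
This is the cost of one credible collection every $(\log n)/(2\lambda)$ steps. To first order, this spacing does not depend on the price, on $q$, or on the other Lyapunov exponents. Doubling it requires squaring the number of nodes.

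## VI. Application: A Social Network with Binary States

**Example 1.** Each user is active or inactive, and $m$ is the active fraction. Activity is attractive only when it is neither rare nor crowded:
$$T(1,s,m)=0.01+r\,m(1-m),\qquad 1<r<3.96 .$$
Assumption 1 holds. The substitution $y=-r(m-\frac12)$ turns $F$ into the quadratic map $y\mapsto y^2+0.49r-r^2/4$.

By Lyubich's theorem [19], for almost every $r$ this map has either an attracting cycle or an absolutely continuous invariant probability.

In the first case, the cycle attracts almost every point. Apart from countably many $r$, its multiplier is nonzero, so almost every point is regular with $\lambda<0$.

In the second case, $t^{-1}\log|(F^t)'|$ converges almost everywhere to a constant $\lambda(r)>0$ [20], [21, Ch. V]. This case has positive measure in $r$ by Jakobson's theorem [21, Ch. V].

Thus, for almost every $r$, Assumption 3 holds for every initial density. Fix $\ell$ and $q$, and let $(1-\gamma)\log n\to\chi\in(0,\infty)$. The optimal cost of polling tends to zero in the first case and is given by (4) in the second. An agency that could watch the users for free, and paid only to report their state, would face the same limits.

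## VII. Conclusions

For smooth networks with strictly positive transition probabilities, the trade-off between collecting and estimating data is governed by the amplification count, to the accuracy stated in Theorem 1. Under Assumption 3, on horizons of order $\log n$, the count reduces to the largest Lyapunov exponent.

Several questions remain open. Theorem 1 does not distinguish between collection rates that are $o(1/\log n)$, and its threshold $n_0$ is not explicit. It does not cover polynomially small prices when $q<1$, or prices of exact order $\log n$. Finally, we have not shown that the two bounds in Corollary 2 always coincide.

## Appendix A: Proof of Lemma 1

Given $m_t=m$, the vector $S=nm_{t+1}$ is a sum of $n$ independent vectors. Each takes every value $e_0,\dots,e_d$ with probability at least $c$.

Compare the characteristic function of a summand with that of the Gaussian vector having the same mean and covariance. For $\omega\in[-\pi,\pi]^d$, both have modulus at most $e^{-c|\omega|^2}$, and they differ by at most $C|\omega|^3$. The products over all summands therefore differ by at most $Cn|\omega|^3e^{-c(n-1)|\omega|^2}$.

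Let $\varphi$ be the density of $\mathcal N(nF(m),n\Sigma(m))$. Fourier inversion gives
$$\sup_{k\in\mathbb Z^d}|\mathbb P(S=k)-\varphi(k)|\le Cn^{-(d+1)/2},$$
and $|\nabla\varphi|$ obeys the same bound. Let $U$ be independent and uniform on $[-\frac12,\frac12]^d$. The density of $S+U$ is then uniformly within $Cn^{-(d+1)/2}$ of $\varphi$.

By Hoeffding's inequality and the Gaussian tail bound, both laws put negligible mass outside the ball of radius $\sqrt n\log n$ about $nF(m)$. Their total variation distance is thus at most $C\sigma(\log n)^d$.

For covariances between $cI$ and $CI$, Pinsker's inequality gives
$$d_{\rm TV}\big(\mathcal N(u,\Sigma_1),\mathcal N(v,\Sigma_2)\big)\le C\big(|u-v|+\|\Sigma_1-\Sigma_2\|\big).\tag{5}$$
Apply (5) after rescaling by $\sigma$. If $|x-m|\le\sqrt d/n$, it follows that the law of $m_{t+1}+U/n$ is within $n^{-1/3}$ of $\mathcal N(F(x),\sigma^2\Sigma(x))$. Couple $m_{t+1}+U/n$ and $X_{t+1}$ maximally at each step, for as long as all earlier steps have succeeded. ∎

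## Appendix B: Proof of Proposition 1

We need the case of curves in the Yomdin–Gromov argument [13], [14], with time-dependent translations and a set of unconstrained times. We include its proof.

**Lemma 3.** *For every $\alpha>0$ there are $\delta_0\in(0,1]$ and $\Gamma\ge1$ with the following property. Let $0<\delta\le\delta_0$, and let $\phi_0:I\to\mathbb R^d$ parametrize affinely a segment of length at most $\delta$. For arbitrary $v_u,y_u\in\mathbb R^d$ and $\mathcal E\subset\{1,\dots,t\}$, put $\phi_u=F\circ\phi_{u-1}+v_u$ and*
$$E=\{z\in I:\ |\phi_u(z)-y_u|\le\delta\ \text{ for all }u\in\{1,\dots,t\}\setminus\mathcal E\}.$$
*Then $\int_E|\phi_t'(z)|\,dz\le\delta\,\Gamma^{1+|\mathcal E|}e^{\alpha t}$.*

*Proof.* Choose an integer $r\ge2$ with $(\log L)/r\le\alpha/2$. Call a curve on an interval *small* if, after the interval is rescaled affinely to $[0,1]$, its derivatives of orders $1,\dots,r$ are bounded by $\delta$. A small curve has length at most $\delta$, and $\phi_0$ is small.

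We advance in blocks of $\nu$ steps, with $\nu$ chosen below. We maintain a cover of $E$ by intervals on which the current curve is small.

Let $G$ be the composition of the maps $F+v_u$ over a block, and let $\psi:[0,1]\to\mathbb R^d$ be small. By the chain rule, for $1\le k\le r$,
$$|(G\circ\psi)^{(k)}|\le L^\nu\delta+C_{\nu,r}\delta^2\le2L^\nu\delta,$$
provided $\delta_0$ is small enough in terms of $\nu$ and $r$. Cutting $[0,1]$ into $\Gamma=\lceil2L^\nu\rceil$ equal pieces makes $G\circ\psi$ small on each. We do this for blocks that end in $\mathcal E$ and for the last, incomplete block.

For a block ending at $u\notin\mathcal E$, cut instead into $\lceil(2L^\nu)^{1/r}\rceil$ equal pieces. On each piece, the rescaled curve $\tilde\psi$ satisfies $|\tilde\psi^{(r)}|\le\delta$. Let $P$ be its Taylor polynomial of degree $r-1$ at $0$. The derivatives of $\tilde\psi-P$ of orders $0,\dots,r$ are bounded by $\delta$.

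The points corresponding to $E$ therefore lie in $\{|P-y_u|^2\le4\delta^2\}$. This set is a union of at most $2r$ closed intervals. Rescale one of them to $[0,1]$. By equivalence of norms on polynomials of degree less than $r$, the derivatives of $P$, and hence those of $\tilde\psi$, become at most $C_r\delta$. A further cut into $\lceil C_r\rceil$ pieces makes the curve small.

Such a block multiplies the number of intervals by at most $C_r'L^{\nu/r}$, where $C_r'$ does not depend on $\nu$. Choose $\nu$ with $(\log C_r')/\nu\le\alpha/2$. The final cover then has at most $\Gamma^{1+|\mathcal E|}e^{\alpha t}$ intervals. ∎

We now prove the proposition. Put $b=\ell/q$ and $K=n^{\beta+\varepsilon}$. By Lemmas 1 and 2, it suffices to bound, for the Gaussian chain started at $x$, the probability that
$$\sum_{u=1}^t|X_u-y_u|\le2b\qquad\text{and}\qquad M_t(X)\ge K/2.\tag{6}$$

**Step 1: exceptional times.** Apply Lemma 3 with $\alpha=\varepsilon/(4w)$, and set $\delta=\min(2b,\delta_0)$. On the event (6), at most $2b/\delta_0=o(\log n)$ times $u$ satisfy $|X_u-y_u|>\delta$. There are $n^{o(1)}$ subsets of $\{1,\dots,W\}$ of at most this size. Fix one such subset $\mathcal E$ of $\{1,\dots,t\}$, and define
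$$\Omega=\big\{|X_u-y_u|\le\delta\text{ for all }u\in\{1,\dots,t\}\setminus\mathcal E,\ \ M_t(X)\ge K/2\big\}.$$

**Step 2: independent noises.** Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. If $\Sigma_1\preceq\Sigma_2$, then $\varphi_{\Sigma_1}\le(\det\Sigma_2/\det\Sigma_1)^{1/2}\varphi_{\Sigma_2}$.

Put $y_0=x$. For a large constant $C_0$ depending only on the model, define
$$\tilde\Sigma_u=(1+C_0\delta)\Sigma(y_u)\quad(u\notin\mathcal E),\qquad\tilde\Sigma_u=C_0I\quad(u\in\mathcal E).$$
On $\Omega$, the joint density of $Z_1,\dots,Z_t$ satisfies
$$\prod_{u<t}\varphi_{\Sigma(X_u)}(Z_{u+1})\le e^{dC_0\delta t}\,C^{|\mathcal E|}\prod_{u<t}\varphi_{\tilde\Sigma_u}(Z_{u+1}).$$
We may assume that $\delta_0$ was chosen with $dC_0\delta_0\le\alpha$. Hence
$$\mathbb P(\Omega)\le n^{\varepsilon/4+o(1)}\,\tilde{\mathbb P}(\Omega),\tag{7}$$
where under $\tilde{\mathbb P}$ the noises in (2) are independent Gaussian vectors with covariances between $cI$ and $CI$.

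**Step 3: varying one noise coordinate.** On $\Omega$ there are $1\le s\le u\le t$ and $1\le j\le d$ such that
$$|A_{s,u}(X)e_j|\ge K/(2L\sqrt d).\tag{8}$$
Fix $s,u,j$, and condition on all noise coordinates except $z=Z_s\cdot e_j$. The conditional density of $z$ is bounded by $C$. Except with negligible probability, $z$ lies in the interval $I$ of length $2\log n$ centered at its conditional mean.

As $z$ ranges over $I$, the point $X_s$ traces a segment of length $2\sigma\log n\le\delta$. Moreover, $dX_u/dz=\sigma A_{s,u}(X)e_j$. By Lemma 3 and Markov's inequality, the set of $z\in I$ for which $\Omega$ and (8) both hold has measure at most
$$\frac{C\delta\,\Gamma^{1+|\mathcal E|}e^{\alpha W}}{\sigma K}\le n^{-3\varepsilon/4+o(1)}.$$
Here we used $\delta/\sigma\le2b\sqrt n=n^{\beta+o(1)}$.

Sum over $s,u,j$, apply (7), and sum over $\mathcal E$. The event (6) has probability at most $n^{-\varepsilon/2+o(1)}$. ∎

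## Appendix C: Proof of Proposition 2

**Step 1: definition of $\theta$.** Write $\bar x_u=F^u(x)$. For $\xi=(\xi_1,\dots,\xi_W)\in\mathbb R^{dW}$, define
$$Y_0=x,\qquad Y_{u+1}=F(Y_u)+\sigma\Sigma(\bar x_u)^{1/2}\xi_{u+1}.$$
Let $\mathcal B$ be the closed ball of radius $R=\log^2n$ about the origin of $\mathbb R^{dW}$. Let $\theta$ be the first $u\le W$ with $\sup_{\mathcal B}|Y_u-\bar x_u|>\rho$, and let $\theta=\infty$ if there is none. If $\theta\le W$, then
$$\sup_{\mathcal B}|Y_\theta-\bar x_\theta|\le L\rho+C\sigma R\le2L\rho.$$

The actual data satisfy $m_u=Y_u(\xi)$ for
$$\xi_{u+1}=\sigma^{-1}\Sigma(\bar x_u)^{-1/2}\big(m_{u+1}-F(m_u)\big).$$
By Hoeffding's inequality, all these vectors have norm at most $C\log n$, except with negligible probability. In that case $\xi\in\mathcal B$, which proves (i). From now on, suppose that $\theta\le W$.

**Step 2: approximation by a polynomial of bounded degree.** We construct a polynomial map $P$, of degree bounded independently of $n$ and $x$, such that
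$$\sup_{\mathcal B}\big(|Y_\theta-\bar x_\theta-P|+\|DY_\theta-DP\|\big)\le1/n.\tag{9}$$

Let $\nu$ be the largest integer with $(2L)^\nu\le\rho^{-1/4}$, so that $\nu\ge c\log n$. Choose times $0=u_0<\dots<u_k=\theta$ with gaps at most $\nu$ and with $k\le k_0$, where $k_0$ is a constant.

For the block from $u_j$ to $u_{j+1}=u_j+\nu'$, define a map $G_j$ of $v=(v_0,\dots,v_{\nu'})$ by
$$y_0=\bar x_{u_j}+v_0,\qquad y_{i+1}=F(y_i)+v_{i+1},\qquad G_j(v)=y_{\nu'}-\bar x_{u_{j+1}}.$$
Give $v$ the norm $\max_i|v_i|$. We claim that $\|D^ly_i\|\le C_l(2L)^{li}$ for every $l\ge1$.

For $l=1$, this follows from $\|Dy_{i+1}\|\le L\|Dy_i\|+1$. For $l\ge2$, the chain rule and induction on $l$ give
$$\|D^ly_{i+1}\|\le L\|D^ly_i\|+C_l(2L)^{li},$$
which implies the claim. Consequently $\|D^lG_j\|\le C_l\rho^{-l/4}$. In particular, $\|DG_j\|$ and $\|D^2G_j\|$ are at most $\rho^{-1}$.

Let $\tilde G_j$ be the Taylor polynomial of $G_j$ at $0$, of a fixed degree $r\ge2$. On the ball of radius $2\rho$,
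$$|G_j-\tilde G_j|+\|DG_j-D\tilde G_j\|\le C_r\rho^{\,r-(r+1)/4}\le\rho^{r/2}.\tag{10}$$

Let $v^j(\xi)$ consist of $Y_{u_j}-\bar x_{u_j}$ followed by the noise terms of block $j$. Then $Y_{u_{j+1}}-\bar x_{u_{j+1}}=G_j(v^j)$. Since $u_j<\theta$, the vector $v^j$ has norm at most $\rho$ on $\mathcal B$. The chain rule also gives $\|Dv^j\|\le\rho^{-k_0}$.

Define $P_0=0$ and $P_{j+1}=\tilde G_j(\tilde v^j)$, where $\tilde v^j$ is $v^j$ with its first component replaced by $P_j$. Let $\epsilon_j$ be the error in (9) with $u_j$ and $P_j$ in place of $\theta$ and $P$.

If $\epsilon_j\le\rho$, then (10) applies at $\tilde v^j$. The new error in the value is at most $\rho^{r/2}+\rho^{-1}\epsilon_j$. The new error in the derivative is at most
$$2\rho^{-k_0}\big(\rho^{r/2}+\rho^{-1}\epsilon_j\big)+\rho^{-1}\epsilon_j.$$
Thus $\epsilon_{j+1}\le\rho^{-k_0-2}(\rho^{r/2}+\epsilon_j)$.

The constant $k_0$ does not depend on $r$, and $\rho$ is a fixed negative power of $n$. We can therefore fix $r$ so large that
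$$k_0\,\rho^{\,r/2-k_0(k_0+2)}\le1/n.$$
Induction gives $\epsilon_j\le j\rho^{\,r/2-j(k_0+2)}\le1/n$ for all $j\le k$. Hence $P=P_k$ satisfies (9), and its degree is at most $D_0=r^{k_0}$.

**Step 3: from the worst case to the typical case.** We have $\sup_{\mathcal B}|Y_\theta-\bar x_\theta|>\rho$ and $Y_\theta(0)=\bar x_\theta$. It follows that $\sup_{\mathcal B}\|DY_\theta\|\ge\rho/R$. By (9), some component of $P$ and some entry of $DP$ each have modulus at least $\rho/(\log n)^C$ somewhere on $\mathcal B$. Let $Q$ be either of these two scalar polynomials.

Now let $\xi$ be standard Gaussian. There are at most $(dW+1)^{D_0}$ orthonormal Hermite polynomials of degree at most $D_0$, and each is bounded by $C(1+R)^{D_0}$ on $\mathcal B$. Expanding $Q$ in this basis and applying the Cauchy–Schwarz inequality gives $\|Q\|_{L^2}\ge\rho/(\log n)^{C}$.

The Carbery–Wright inequality [12, Theorem 8] states that, for a nonzero polynomial of degree at most $D_0$ in any number of standard Gaussian variables,
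$$\mathbb P\big(|Q(\xi)|\le\alpha\|Q\|_{L^2}\big)\le CD_0\,\alpha^{1/D_0}\qquad(\alpha>0),$$
with an absolute constant $C$. So both polynomials exceed $2\rho n^{-\zeta/2}$ in modulus with probability at least $1-n^{-c}$.

For $1\le u\le\theta$, we have $\partial Y_\theta/\partial\xi_u=\sigma A_{u,\theta}(Y)\Sigma(\bar x_{u-1})^{1/2}$, and the other partial derivatives vanish. On the event just described, (9) therefore yields
$$|Y_\theta-\bar x_\theta|\ge\rho n^{-\zeta/2},\qquad M_\theta(Y)\ge c\,n^{\kappa-\zeta/2}.\tag{11}$$

**Step 4: return to the network.** Start the Gaussian chain at $x$. While $X_u=Y_u$ and $|Y_u-\bar x_u|\le\rho$, inequality (5) lets us make the next steps equal except with probability $C\rho$. Also, $\xi\in\mathcal B$ except with negligible probability. Hence $X$ and $Y$ agree up to time $\theta$ with probability at least $1-n^{-c}$. Lemmas 1 and 2 now transfer (11) to $(m_u)$, which proves (ii). ∎

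## Appendix D: Proof of Theorem 1

**Part 1: the lower bound.** Put $K=n^{\beta+\varepsilon}$. Call an interval $(s,t]$ *free* if all of the following hold:

- $t-s\le W$ and $\|A_{s,t}\|\ge K$;
- the interval contains no credible collection;
- $\sum_{u=s+1}^t|m_u-\hat m_u|\le\ell/q$.

Fix $s$ and $t$, and condition on the seed and the entire history up to time $s$. The future data then have law $\mathbb P_{m_s}$, whatever the strategy.

Put $B=\lceil\sqrt{\log n}\rceil$. The probability that $(s,t]$ contains more than $B$ requests and no credible collection is at most $(1-q)^B$.

If there is no credible collection, the estimates on $(s,t]$ are determined by the set of request times. With at most $B$ requests, there are at most $(W+1)^B=n^{o(1)}$ possible sequences of estimates. Applying Proposition 1 to each gives
$$\mathbb P\big((s,t]\text{ is free}\big)\le(1-q)^B+n^{-c+o(1)}=o\big((\log n)^{-2}\big).$$
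There are at most $HW$ candidate intervals in $(0,H]$. So the number $N_{\rm free}$ of free intervals has expectation $o(H/\log n)$, uniformly in $H$.

The intervals $(s_i,t_i]$ in Definition 1 are disjoint. Each of them is longer than $W$, contains a credible collection, carries an error greater than $\ell/q$, or is free. Hence
$$N_H(K)\le\frac HW+\sum_{t=1}^Ha_t\eta_t+\frac q\ell\sum_{t=1}^H|m_t-\hat m_t|+N_{\rm free}.$$
Since $\eta_t$ is independent of $a_t$, we have $\mathbb E[a_t\eta_t]=q\,\mathbb Ea_t$. Taking expectations and using $H/W\le\varepsilon H/(2\log n)$ proves (a).

**Part 2: the number of requests under $g_\varepsilon$.** Let $0=s_0<s_1<\cdots$ be the times at which Algorithm 1 restarts, and let $\tau_i$ be the waiting time chosen at $s_i$. We call $(s_i,s_{i+1}]$ a *cycle*. Given the history up to $s_i$, the simulations, the future data and the future credibility variables are independent.

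The number of requests in a cycle is geometric with mean $1/q$. Therefore
$$q\,\mathbb E\sum_{t=1}^Ha_t\le\mathbb E\,\big|\{i:s_i+\tau_i\le H\}\big|.\tag{12}$$

Apply Proposition 2 at $x=m_{s_i}$ with $\kappa=\beta-\varepsilon/2$ and $\zeta=\varepsilon/2$, and let $\theta$ be the resulting time. If $\tau_i<W$, some simulated copy has moved farther than $\rho$ from the forecast. By (i), applied to the copies, this forces $\theta\le\tau_i$ except with negligible probability. By (ii), applied to the actual data, $[s_i,s_i+\theta]$ contains an amplification by $n^{\beta-\varepsilon}$ except with probability $n^{-c}$.

At most $H$ cycles start before time $H$. At most $H/W$ of the cycles counted in (12) have $\tau_i=W$. Amplification intervals in different cycles do not overlap. Thus
$$q\,\mathbb E\sum_{t=1}^Ha_t\le\mathbb E\,N_H(n^{\beta-\varepsilon})+\frac HW+Hn^{-c}.\tag{13}$$

**Part 3: the estimation error under $g_\varepsilon$.** Consider a cycle that starts from $x$ and has waiting time $\tau$. Apply Proposition 2 again, now with $\kappa=\beta-\varepsilon/4$ and $\zeta=\varepsilon/8$. Call the resulting time $\theta'$. The corresponding radius is $\rho'=\rho n^{\varepsilon/4}$.

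If $\theta'\le W$, then by (ii) each simulated copy is farther than $\rho$ from the forecast at time $\theta'$, with probability at least $1-n^{-c}$. Hence $\mathbb P(\tau>\theta')\le n^{-c\log n}$, which is negligible. If $\theta'=\infty$, this probability is zero.

Put $D(u)=\mathbb E_x|m_u-F^u(x)|\le2$. Given $\tau$, the expected error in the cycle is
$$\sum_{u<\tau}D(u)+\sum_{j\ge0}(1-q)^{j+1}D(\tau+j).\tag{14}$$
This is always at most $2(W+1/q)$, so the event $\tau>\theta'$ makes a negligible contribution.

Suppose that $\tau\le\theta'$. Then (i) gives $D(u)\le3L\rho'$ for $u\le\tau$. Since $D(u+1)\le LD(u)+C\sigma$, for every $\omega\in(0,1]$ we have
$$D(\tau+j)\le\min\big(2,\ 3L\rho'(2L)^j\big)\le C(\rho')^\omega(2L)^{\omega j}.$$

If $q=1$, take $\omega=1$, and note that $\rho'=\ell n^{-\varepsilon/4+o(1)}$. If $q<1$, take $\omega$ with $(1-q)(2L)^\omega<1$. In this case Assumption 2 gives $\rho'=n^{-\varepsilon/4}$ and $\ell=n^{o(1)}$.

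In both cases, (14) is at most $CW(\rho')^\omega\le\ell n^{-c}$. The total expected error up to time $H$ is therefore at most $H\ell n^{-c}$. Together with (13), this proves (b). ∎

## Appendix E: Proof of Theorem 2

For a regular point $p$, put $Q_t=DF^t(p)\Lambda(p)^{-t}$. Then
$$DF(F^t(p))=Q_{t+1}\Lambda Q_t^{-1}.\tag{15}$$

Since $DF$ is bounded, [17, Proposition 1.3] gives $t^{-1}\log|DF^t(p)v|\to\log\varrho$ for every eigenvector $v$ of $\Lambda$ with eigenvalue $\varrho$. Hence $\|Q_t\|=e^{o(t)}$. Definition 2 gives $|\det Q_t|=e^{o(t)}$, so also $\|Q_t^{-1}\|=e^{o(t)}$.

Let $H=O(\log n)$. We can then choose $\alpha_n\to0$ such that
$$\mathcal R_n=\{p\text{ regular}:\ \|Q_t\|,\|Q_t^{-1}\|\le n^{\alpha_n}\text{ for all }t\le H\}$$
satisfies $\mathbb P(p\in\mathcal R_n)\to1$.

The next lemma shows that a typical noisy trajectory stays close to a typical noiseless one, though generally not the one with the same initial point. The use of a right inverse is standard in finite-time shadowing [22]. Here we also need to track the measure of the shadowed set.

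**Lemma 4.** *Let $\mathcal A_n\subset\mathcal R_n$ be Borel sets, and start the Gaussian chain at $X_0=p$. Then*
$$\mathbb P\Big(\exists\,p'\in\mathcal A_n:\ \max_{t\le H}|X_t-F^t(p')|<n^{-1/3}\Big)\ge\mathbb P(p\in\mathcal A_n)-o(1).$$

*Proof.* For a path $\mathbf x\in\mathbb R^{d(H+1)}$, let $\mathcal G(\mathbf x)=(x_{t+1}-F(x_t))_{t<H}$. The map $\mathbf x\mapsto(x_0,\mathcal G(\mathbf x))$ is a diffeomorphism with Jacobian determinant one. The derivative $B(\mathbf x)=D\mathcal G(\mathbf x)$ is onto, and it is $L$-Lipschitz in $\mathbf x$.

*A right inverse.* Let $\mathbf x$ be the orbit of a point of $\mathcal R_n$. By (15), the substitution $u_t=Q_tv_t$ turns the equation $Bu=z$ into
$$v_{t+1}-\Lambda v_t=Q_{t+1}^{-1}z_t.$$
Work in an orthonormal eigenbasis of $\Lambda$. For eigenvalues at most one, solve forward from $v_0=0$. For the others, solve backward from $v_H=0$. This gives a solution with $|u|\le(H+1)n^{2\alpha_n}|z|$.

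The least singular value of $B$ is therefore at least $n^{-o(1)}$ at these orbits. By the Lipschitz bound, the same holds within distance $n^{-1/3}$ of them.

*A flow in path space.* Fix $z\in\mathbb R^{dH}$ with $|z|\le\sigma\log^2n$, and consider the smooth vector field
$$V(\mathbf x)=B^\top(BB^\top)^{-1}z.$$
On the neighborhoods just described, $|V|$ and $\|DV\|$ are at most $n^{-1/2+o(1)}$.

The time-one map $\psi$ of $V$ is injective on its open domain, and this domain contains the orbits of the points of $\mathcal R_n$. It moves each of them by less than $n^{-1/3}$. The dimension is $O(\log n)$, so Liouville's formula gives $\det D\psi=1+o(1)$ at these orbits, uniformly.

Since $BV=z$, we have $\mathcal G\circ\psi=\mathcal G+z$. In the coordinates $(x_0,\mathcal G)$, the map $\psi$ thus has the form
$$(x_0,z')\mapsto(\Psi_z(x_0,z'),\,z'+z).$$
It follows that $p'\mapsto\Psi_z(p',0)$ is injective on $\mathcal A_n$, with Jacobian determinant $1+o(1)$. The path with initial point $\Psi_z(p',0)$ and noise $z$ stays within $n^{-1/3}$ of the orbit of $p'$.

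*Change of variables.* Let $f$ be the density of $p$. By approximation in $L^1(\mathbb R^d)$, we may assume that $f$ is continuous with compact support. In the coordinates $(x_0,z)$, the Gaussian chain has density
$$f(x_0)\prod_{t<H}\varphi_{\sigma^2\Sigma(x_t)}(z_t).$$
For $|z|\le\sigma\log^2n$, moving each $x_t$ by at most $n^{-1/3}$ changes the product by a factor $1+o(1)$ and changes $f(x_0)$ by $o(1)$.

For each such $z$, integrate over $x_0\in\Psi_z(\mathcal A_n,0)$ and substitute $x_0=\Psi_z(p',0)$. The probability in the lemma is at least
$$(1-o(1))\int_{\mathcal A_n}\big(f(p')-o(1)\big)^+\int_{|z|\le\sigma\log^2n}\ \prod_{t<H}\varphi_{\sigma^2\Sigma(F^t(p'))}(z_t)\,dz\,dp'.$$
The inner integral is $1-o(1)$ uniformly in $p'$, and $\mathcal A_n\subset\Delta$ has bounded volume. ∎

**Evaluating the count.** By Lemma 1, the conclusion of Lemma 4 also holds for $(m_t)$, with distance $2n^{-1/3}$. Suppose that $(m_t)$ stays this close to the orbit of $p'\in\mathcal R_n$, and write $\lambda'=\lambda(p')^+$. By (15),
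$$Q_{t+1}^{-1}DF(m_t)Q_t=\Lambda+E_t,\qquad\|E_t\|\le n^{-1/4}.$$
Expanding the product gives, for $0\le s\le t\le H$,
$$\|Q_t^{-1}A_{s,t}Q_s-\Lambda^{t-s}\|\le(e^{\lambda'}+n^{-1/4})^{t-s}-e^{\lambda'(t-s)}=o(1)\,e^{\lambda'(t-s)}.$$
Consequently, uniformly in $s$, $t$ and $p'$,
$$\log^+\|A_{s,t}\|=\lambda'(t-s)+o(\log n).\tag{16}$$

Let $H/\log n\to h$. Fix $b>0$ such that $h\lambda/b$ is almost surely not a positive integer. For an integer $k\ge1$ and a small $\zeta>0$, take
$$\mathcal A_n=\{p'\in\mathcal R_n:\ k+\zeta\le h\lambda(p')^+/b\le k+1-\zeta\}.$$
For $k=0$, omit the lower inequality.

If the data stay close to an orbit from $\mathcal A_n$, then (16) gives $N_H(n^b)=k$. Indeed, for $k\ge1$, each of $k$ consecutive intervals of length $\lfloor H/k\rfloor$ amplifies by at least $n^b$. On the other hand, $k+1$ amplification intervals would require $(k+1)b\log n\le\lambda'H+o(\log n)$, which is false.

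Apply Lemma 4 and let $\zeta\to0$. This gives
$$\liminf_n\mathbb P\big(N_H(n^b)=k\big)\ge\mathbb P\big(\lfloor h\lambda^+/b\rfloor=k\big)\qquad(k\ge0).$$
The right-hand sides sum to one, and (3) bounds $N_H(n^b)$ uniformly. Hence
$$\mathbb E\,N_H(n^b)\to\mathbb E\lfloor h\lambda^+/b\rfloor.\tag{17}$$

**Proof of (a).** The condition on $b$ excludes at most countably many values. Apply Theorem 1 together with (17) for $b=\beta\pm\varepsilon$, and let $\varepsilon\to0$ through admissible values. By the hypothesis on $h\lambda/\beta$ and bounded convergence, both bounds tend to $\mathbb E\lfloor h\lambda^+/\beta\rfloor$.

**Proof of (b).** Let $\xi$ be an independent standard exponential variable, and put $H=\lceil\xi/\log(1/\gamma)\rceil$. By (1), $J_\gamma(g)$ is the average of $J_H(g)$ over $\xi$. Moreover, $H/\log n\to\xi/\chi$.

For fixed $b$, relation (17) applies for all but countably many values of $\xi$. By (3), $N_H(n^b)\le C(1+\xi)$. Dominated convergence gives
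$$\mathbb E\,N_H(n^b)\to\mathbb E\Big\lfloor\frac{\xi\lambda^+}{\chi b}\Big\rfloor=\mathbb E\Big[\sum_{k\ge1}e^{-k\chi b/\lambda};\ \lambda>0\Big]=\mathbb E\Big[\frac1{e^{\chi b/\lambda}-1};\ \lambda>0\Big].$$
This limit is continuous in $b$, because $\lambda\le\log L$. The averaged error term in Theorem 1 tends to $\varepsilon/\chi$. Taking $b=\beta\pm\varepsilon$ and letting $\varepsilon\to0$ completes the proof. ∎
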